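\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\EXP}{\mathbf{EXP}}
\newcommand{\NC}{\mathbf{NC}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\noise}{\mathtt{noise}}
\newcommand{\PDP}{\textnormal{\textsc{Parametric-DP}}}

\title{The Complexity of Verifying Differential Privacy for All $\eps$:\\
Boolean Programs with Bounded Laplace Sampling\\ and Difference Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

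\begin{document}
\maketitle

\begin{abstract}
Bun, Gaboardi, and Glinskih proved that deciding $(\eps,\delta)$-differential privacy is $\PSPACE$-complete for finite-state boolean programs and one given pair of privacy parameters. We extend their theorem to a class of infinite-state programs with a symbolic noise parameter, and to all values of that parameter at once. The programs have boolean inputs and outputs. They also have real and integer registers, which can be copied, shifted, perturbed by exact Laplace or discrete Laplace noise, and compared in pairs of the same type. Sampling inside loops is allowed, subject to a bound on the number of register assignments between two resets of the registers. This bound is written in binary, so exponentially many samples can interact. Our algorithm is exact and needs no gap promise. Without the bound the problem is undecidable, and with addition of registers it is $\EXP$-hard. The proof combines symbolic integration in polynomial space with an $\NC$ algorithm for systems of strict inequalities $F_i(x,e^x)>0$ in one positive variable, where the $F_i$ are densely written integer polynomials. We also remove the gap promise from the $\PSPACE$-completeness of R\'enyi differential privacy for boolean programs at integer orders.
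\end{abstract}

\section{Introduction}

A differentially private algorithm~\cite{DMNS06} is usually published as a family of programs indexed by $\eps$. It draws noise from an infinite domain, at a scale that depends on $\eps$, and its privacy theorem is a statement about every $\eps>0$. Such theorems are easy to get wrong, as the history of the sparse vector technique shows~\cite{LSL17}. We ask how hard it is to check them.

\begin{quote}
{\bf Parametric-DP} (informally): Given a program whose noise depends on $\eps$, an interval $I$, and a function $\delta$, decide whether the program is $(\eps,\delta(\eps))$-differentially private for every $\eps\in I$.
\end{quote}

Bun, Gaboardi, and Glinskih~\cite{BGG22} settled the case of finite memory and no symbolic parameter. For their language BPWhile, which has boolean variables, fair coins, and loops, privacy at given values of $e^\eps$ and $\delta$ is $\PSPACE$-complete. Barthe et al.~\cite{BCJSV20} studied the parametric problem for a language DiPWhile with real and integer Laplace samples. They proved decidability, under the restriction that no real or integer variable is assigned inside a loop, but did not classify the complexity of the problem.

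The algorithm of~\cite{BGG22} computes rational hitting probabilities in a finite Markov chain. Rounding and truncating the noise would produce such a chain. However, this changes the probabilities, while privacy inequalities often hold with equality. It also treats only one value of $\eps$.

\subsection*{Our contributions}

We extend BPWhile to a language LapWhile with real and integer registers. A register can receive the value of another one, plus an integer offset, plus fresh noise. The difference of two registers of the same type can be compared with an integer. Offsets and noise rates are computed in the boolean memory, and all of these operations may occur inside loops. A program declares a bound $B$, in binary, on the number of register assignments it makes before resetting its registers. Inputs and outputs remain boolean.

\begin{theorem}\label{thm:main}
\PDP{} for LapWhile programs (Definition~\ref{def:problem}) is $\PSPACE$-complete.
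\end{theorem}

The completeness theorem of~\cite{BGG22} for pure and approximate privacy is the case with no registers and no dependence on the parameter. The language also expresses Above Threshold and Report Noisy Max over exponentially many computed queries, with ideal real noise. Writing these in DiPWhile by unrolling their loops takes exponential length.

The proof has two parts. First, an output probability is a sum of integrals over polyhedra of exponential dimension. We integrate out one sample at a time, using inclusion--exclusion over faces. Every intermediate domain is then a projection of a face of a system of difference constraints, and so it has a description of polynomial length. The whole calculation becomes linear algebra in exponential dimension, which fits in polynomial space.

Second, we must decide inequalities between functions $F(x,e^x)$ of exponential degree. The procedures with explicit bounds that we know of take time exponential in the degree~\cite{BJS15,BJS19}. We give an $\NC$ algorithm. For moderate $x$ it rests on a root separation bound derived from a transcendence measure. That bound is false for large $x$, where we use a topological argument to replace $e^x$ by a constant.

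Our results are as follows.
\begin{enumerate}
\item The output distribution of a LapWhile program can be computed exactly, as a function of the parameter, in polynomial space (Section~\ref{sec:dist}).
\item The strict sign patterns of functions $F_i(x,e^x)$ on $(0,\infty)$ can be listed in $\NC$, for densely written integer polynomials $F_i$ (Section~\ref{sec:signs}).
\item \PDP{} is $\PSPACE$-complete. It remains so if we allow arbitrary linear tests on discrete samples drawn once, at the start of the run (Section~\ref{sec:complete}).
\item Dropping the bound $B$ makes the problem undecidable. Keeping $B$ and allowing addition of registers makes it $\EXP$-hard (Section~\ref{sec:limits}).
\item For BPWhile programs and integer orders, R\'enyi differential privacy is $\PSPACE$-complete without the gap promise used in~\cite{BGG22} (Section~\ref{sec:renyi}).
\end{enumerate}

\section{Related work}

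\paragraph*{Deciding differential privacy.}
The closest works are~\cite{BGG22,BCJSV20}. From the first we take the lower bound, and the plan of running small-space linear algebra on an exponentially large object. From the second we take the formulation for all $\eps$, and the plan of reducing it to inequalities in $\eps$ and $e^\eps$. LapWhile does not contain DiPWhile, which permits arbitrary linear tests on real variables and user-defined distributions.

Gaboardi, Nissim, and Purser~\cite{GNP20} studied the complexity of the problem for loop-free boolean programs. Chadha et al.~\cite{CSV21,CSVB23} considered classes of automata that read unbounded streams of real inputs. Their results, which include a $\PSPACE$-completeness theorem, concern whether \emph{some} constant $D$ makes the automaton $D\eps$-private for all $\eps$. We check a specified guarantee on a finite input domain. Bhusal et al.~\cite{BCSV25} treat loop-free programs with Gaussian noise at fixed parameters, outside a finite set of exceptional values of $\delta$.

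\paragraph*{Densities on zones.}
Propagating piecewise exponential-polynomial densities over sets defined by difference constraints is an established technique for stochastic timed systems~\cite{CGV09,HPRV12}; see also~\cite{MLK10}. So is cutting a run at regeneration points, which correspond to our resets. Section~\ref{sec:dist} uses both ideas. What we add is a polynomial space bound over exponentially many steps, with a symbolic parameter and with both real and integer variables.

\paragraph*{Polynomial-exponential inequalities.}
Decision procedures for these inequalities appear in~\cite{AMW08,MW12}. They use resultants and Lindemann's theorem to control multiple zeros, and Lemma~\ref{lem:sep} is a quantitative form of that argument. Barbagallo, Jeronimo, and Sabia~\cite{BJS15,BJS19} combined Sturm sequences with transcendence measures to obtain explicit exponential bounds. These procedures also handle equations, which we do not need.

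\section{Preliminaries}

\subsection{Boolean Programs with Noisy Registers}

A LapWhile program has boolean variables and registers $r_1,r_2,\dots$, each of type real or integer. The constant $r_0=0$ has both types. Two registers are \emph{compatible} if they have a type in common. A \emph{word} is a block of boolean variables or constants, read as an integer in binary. We write $u$ for a signed word and $w$ for a positive word. The grammar is
\begin{align*}
b ::={}& \mathtt{true}\mid\mathtt{false}\mid\mathtt{random}\mid x\mid b\land b\mid b\lor b\mid\ !b\\
&\mid \mathtt{coin}(w)\mid r_i-r_j\le u\\
c ::={}& \mathtt{skip}\mid x:=b\mid c;c\mid \mathtt{if}\ b\ \mathtt{then}\ c\ \mathtt{else}\ c\mid\mathtt{while}\ b\ \mathtt{then}\ c\\
&\mid r_i:=r_j+u\mid r_i:=r_j+u\pm\noise(w)\mid\mathtt{reset}\\
C ::={}& \mathtt{bound}(B);\ \mathtt{input}(x,\dots,x);\ c;\ \mathtt{return}(x,\dots,x).
\end{align*}
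Here $r_i$ and $r_j$ must be compatible, $r_0$ cannot be assigned, and $B$ is a binary constant. The first lines for $b$ and $c$ give BPWhile, with $\mathtt{random}$ a fair coin.

The semantics depends on a real parameter $\theta>0$. The expression $\mathtt{coin}(w)$ is true with probability $e^{-w\theta}$. In an assignment to a real register, $\noise(w)$ has density $w\theta e^{-w\theta s}$ on $s\ge0$. In an assignment to an integer register, it has mass $(1-e^{-w\theta})e^{-w\theta s}$ at $s\in\NN=\{0,1,\dots\}$. Each draw uses fresh randomness.

Registers are initially zero. The command $\mathtt{reset}$ returns them to zero and leaves the boolean memory unchanged. Resets divide a run into \emph{epochs}. A run that attempts more than $B$ register assignments in one epoch diverges. There is no bound on the number of epochs, boolean steps, coins, or tests. We write $C_\theta(x)\in\{0,1\}^l\cup\{\bot\}$ for the outcome on input $x$, where $\bot$ stands for divergence.

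\paragraph*{What the language can express.}
Real noise with a fair random sign has the Laplace density $\frac{w\theta}{2}e^{-w\theta|s|}$, and we abbreviate it by $\mathtt{Lap}(w)$. Adding one integer noise and subtracting another gives the discrete Laplace distribution. A test and a copy maintain a running maximum. Binary search rounds and clamps a register into a word. The exponential mechanism with integer scores is a rejection loop around $\mathtt{coin}$, and resets permit unbounded rejection loops around Laplace samples.

Figure~\ref{fig:at} shows Above Threshold on $2^n$ queries, where $q(j,x)$ is computed by boolean code. The length of the program is polynomial in $n$ and the length of that code. Its intended guarantee is $\eps$-differential privacy with $\eps=4\theta$.

\begin{figure}[ht]
\centering
\begin{tabular}{ll}
0.& $\mathtt{bound}(2^n+1);\ \mathtt{input}(x);$\\
1.& $r_1:=\mathtt{Lap}(2);\ j:=0;\ \mathit{found}:=\mathtt{false};$\\
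2.& $\mathtt{while}\ j<2^n\ \land\ !\mathit{found}\ \mathtt{then}$\\
3.& $\quad r_2:=q(j,x)+\mathtt{Lap}(1);$\\
4.& $\quad\mathtt{if}\ r_1-r_2\le0\ \mathtt{then}\ \mathit{found}:=\mathtt{true}\ \mathtt{else}\ j:=j+1;$\\
5.& $\mathtt{return}(j)$
\end{tabular}
\caption{Above Threshold with real noise and exponentially many queries.}\label{fig:at}
\end{figure}

\subsection{Differential Privacy with a Parameter}

As in~\cite{BGG22}, inputs are \emph{neighbors} if they differ in one bit, and $\bot$ is observable. Our upper bounds hold for any neighboring relation decidable in polynomial space.

\begin{definition}\label{def:problem}
An instance of \PDP{} consists of a LapWhile program $C$, a nonempty interval $I\subseteq(0,\infty)$ with rational or infinite endpoints, and functions $\kappa,\delta$. Each function is a finite sum of expressions $q\theta^me^{j\theta}$ with $q\in\QQ$ and $m,j\in\ZZ$. All numbers are in binary. The question is whether
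\[
\Pr[C_\theta(x)\in O]\le\kappa(\theta)\Pr[C_\theta(x')\in O]+\delta(\theta)
\]
for all $\theta\in I$, all neighbors $x,x'$, and all $O\subseteq\{0,1\}^l\cup\{\bot\}$.
\end{definition}

If the noise rates are rational multiples of $\eps$ with common denominator $D$, take $\theta=\eps/D$ and $\kappa=e^{D\theta}$. The interval may be a single point. BPWhile programs with constant $\kappa$ and $\delta$ give the problems of~\cite{BGG22}. Throughout, $N$ is the length of the instance.

\subsection{Algebra in Small Space}\label{sec:algebra}

Polynomials are written densely. An integer polynomial has \emph{size at most $L$} if its degree in each variable is at most $L$ and its coefficients have absolute value at most $2^L$. We always take $L\ge2$. For $F\in\ZZ[X,Y]$ put $\hat F(x)=F(x,e^x)$. The functions $x^ie^{jx}$ are linearly independent, so $\hat F$ vanishes identically only if $F=0$.

Let $\cR$ be the ring of functions $\hat F/\hat G$ on $(0,\infty)$ such that $\hat G$ has no zero there. We represent such a function by the pair $(F,G)$, not necessarily in lowest terms. Passing to $(FG,G^2)$ makes the denominator positive.

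We write $\NC$ also for the corresponding class of functions. Iterated sums, iterated matrix products, and determinants over $\ZZ[X,Y]$ are in $\NC$~\cite{BCP83}. The same holds over $\cR$, by using the product of all input denominators as a common denominator.

Functions in $\NC$ are computable in polylogarithmic space. A polynomial-space machine may write $2^{\poly(N)}$ bits on its output tape. If we follow it by a constant number of $\NC$ computations, recomputing intermediate bits on demand, the composition still uses polynomial space. Applying one $\NC$ function to every item of a list counts as one such computation.

\begin{lemma}\label{lem:star}
Let $A$ be a square matrix over $\cR$ in which each entry is identically zero or everywhere positive. Suppose that $A^*(a,b)=\sum_{n\ge0}A^n(a,b)$ is finite for every $\theta>0$. Then $A^*(a,b)$ belongs to $\cR$ and can be computed in $\NC$.
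\end{lemma}
\begin{proof}
In the graph of nonzero entries, let $U$ be the set of vertices on walks from $a$ to $b$. It is computable in $\NC$. If $U$ is empty, the answer is zero. Otherwise let $A_U$ be the restriction of $A$ to $U$. For $u,u'\in U$ choose $i,j$ with $A^i(a,u)>0$ and $A^j(u',b)>0$. Since
\[
A^i(a,u)\,A_U^n(u,u')\,A^j(u',b)\le A^{i+n+j}(a,b),
\]
the series $\sum_nA_U^n$ converges for every $\theta>0$. Thus $\mathrm{Id}-A_U$ is invertible for every $\theta>0$, and $A^*(a,b)$ is an entry of its inverse. Cramer's rule computes this entry.
\end{proof}

\section{Computing Output Distributions in Polynomial Space}\label{sec:dist}

\begin{theorem}\label{thm:dist}
For a LapWhile program $C$, an input $x$, and an outcome $o$, the function $\theta\mapsto\Pr[C_\theta(x)=o]$ belongs to $\cR$. A representation of it, of at most exponential length, can be computed in space polynomial in the length of $C$.
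\end{theorem}

\subsection{A Normal Form}

We store samples in typed \emph{slots} $v_1,\dots,v_k$, with $v_0=0$ of both types. There is one more slot of each type than there are registers of that type. A register is represented by a pointer to a slot and an integer offset, and its value is the value of the slot plus the offset.

An assignment without noise changes only a pointer and an offset. An assignment with noise writes to a slot of the right type to which no register points, and records its constant in the offset. Offsets are at most $B2^N$ in absolute value. At the start of an epoch all registers point to $v_0$. We then fill $v_1,\dots,v_k$ with independent copies of $\noise(1)$. These values are never read, and they ensure that the slots have a joint density.

The \emph{control state} records the boolean memory, the position in the code including any partly evaluated expression, the pointers and offsets, and the number of assignments in the current epoch. It has $\poly(N)$ bits. For some $K=2^{O(N)}$, each control state is of one of four kinds.
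\begin{itemize}
\item A \emph{coin} state chooses between two successors with probabilities $p$ and $1-p$, where $p=1/2$ or $p=e^{-w\theta}$ with $w\le K$. Equal successors model a deterministic step.
\item A \emph{test} state branches on $v_i-v_j\le c$, for compatible $i\ne j$ and an integer $|c|<K$.
\item A \emph{sample} state performs $v_i:=v_j+\sigma\cdot\noise(w)$, for compatible $i,j$ with $i\notin\{0,j\}$, a sign $\sigma=\pm1$, and $w\le K$.
\item An \emph{exit} state performs a reset or returns an output.
\end{itemize}
An epoch visits at most $B$ sample states. We call sample and exit states \emph{stopping} states.

\subsection{Zones and Terms}

For $S\subseteq\{1,\dots,k\}$, let $V_S\subseteq\RR^S$ be the set of points whose integer slots have integer values. It carries the product $\mu$ of Lebesgue and counting measures.

A \emph{zone} over $S$ is a nonempty polyhedron $Z\subseteq\RR^S$ defined by constraints $v_i-v_j\le c$, with $c\in\ZZ$ and compatible $i,j\in S\cup\{0\}$. We describe it by the numbers
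\[
c_{ij}(Z)=\sup_{v\in Z}(v_i-v_j)\in\ZZ\cup\{\infty\}\qquad(i\ne j\text{ compatible}).
\]
We use standard facts about this description~\cite{Dill89}. The numbers $c_{ij}$ determine $Z$. They are shortest-path distances in the graph of constraints, so they are computable in polynomial time. A zone contains an integer point, and its coordinate projections are zones.

Repeated additions of these numbers could, in principle, make them exponentially long. The following invariant prevents this.

\begin{definition}
A zone has \emph{depth at most $n$} if it is a coordinate projection of a polyhedron $H\subseteq\RR^n$ defined by constraints $z_a-z_b\le c$, where $z_0=0$ and each $c$ is an integer with $|c|\le K$.
\end{definition}

\begin{lemma}\label{lem:depth}
If $Z$ has depth at most $n$, then every finite $c_{ij}(Z)$ has absolute value at most $nK$. The coordinate projections of $Z$ and its nonempty faces have depth at most $n$. So does a nonempty intersection of $Z$ with a zone constraint whose constant has absolute value at most $K$.
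\end{lemma}
\begin{proof}
The supremum $c_{ij}(Z)$ can be taken over $H$. If it is finite, it is the weight of a simple path in a graph with $n+1$ vertices and weights in $[-K,K]$. The assertions about projections and intersections follow from the definition. The preimage in $H$ of a face of $Z$ is a face of $H$. It is obtained by turning some defining inequalities of $H$ into equalities, which introduces no larger constant.
\end{proof}

A \emph{term} over $S$ is a triple $[Z,m,\lambda]$, where $Z$ is a zone, $m\in\NN^S$, and $\lambda\in\ZZ^S$. It denotes the function
\[
v\longmapsto\mathbf 1_Z(v)\,e^{\theta\lambda\cdot v}\prod_{i\in S}v_i^{m_i}
\]
on $V_S$. The term is \emph{decaying} if $\{v\in Z:\lambda\cdot v\ge-t\}$ is bounded for every $t$. By convexity, there are then constants $a$ and $b>0$ with $\lambda\cdot v\le a-b\|v\|$ on $Z$. A decaying term is therefore absolutely integrable on $V_S$ and on every coordinate line.

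\begin{lemma}\label{lem:elim}
Let $\varphi=[Z,m,\lambda]$ be a decaying term over $S$ whose zone has depth at most $n$, and let $i\in S$. Then $\int\varphi\,d\mu(v_i)$ is an $\cR$-linear combination of decaying terms $[Z',m',\lambda']$ over $S\setminus\{i\}$, where $Z'$ has depth at most $n$ and
\[
\|m'\|_1\le\|m\|_1+1,\qquad\|\lambda'\|_1\le\|\lambda\|_1.
\]
The combination can be computed in space polynomial in the binary description of $\varphi$.
\end{lemma}
\begin{proof}
Put $\iota=0$ if slot $i$ is real and $\iota=1$ if it is integer. Choose $p\in\cR[s]$ of degree at most $m_i+1$ such that
\[
p'(s)+\theta\lambda_ip(s)=s^{m_i}\quad(\iota=0),\qquad
p(s)-e^{-\theta\lambda_i}p(s-1)=s^{m_i}\quad(\iota=1).
\]
For $\lambda_i\ne0$ this is a triangular linear system whose diagonal entries are $\theta\lambda_i$ or $1-e^{-\theta\lambda_i}$. Neither vanishes on $(0,\infty)$. For $\lambda_i=0$ we set $p(0)=0$ and get a triangular system with diagonal $1,\dots,m_i+1$. With $\Phi(s)=p(s)e^{\theta\lambda_is}$ we have
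\[
\int_{[a,b]}s^{m_i}e^{\theta\lambda_is}\,d\mu(s)=\Phi(b)-\Phi(a-\iota)
\]
for $a\le b$, provided that $a,b$ are integers when $\iota=1$.

Let $\pi$ delete coordinate $i$. Let $J^+$ and $J^-$ be the sets of indices $j\ne i$, compatible with $i$, for which $c_{ij}$ and $c_{ji}$ respectively are finite. Over a point $v'\in\pi(Z)\cap V_{S\setminus\{i\}}$, the fiber of $Z$ is the interval with endpoints
\[
a(v')=\max_{j\in J^-}(v_j-c_{ji}),\qquad b(v')=\min_{j\in J^+}(v_j+c_{ij}).
\]
Finite endpoints are integers when $\iota=1$. If $J^+$ is empty, then $b=\infty$, decay forces $\lambda_i<0$, and the upper endpoint contributes zero. The case of empty $J^-$ is symmetric.

For nonempty $J\subseteq J^+$, let $j(J)=\min J$ and consider the face
\[
Z_J=\{v\in Z:v_i-v_j=c_{ij}\text{ for all }j\in J\}.
\]
A point $v'\in\pi(Z)$ lies in $\pi(Z_J)$ exactly when every $j\in J$ attains the minimum defining $b(v')$. The sum of $(-1)^{|J|-1}$ over the nonempty subsets of a nonempty set is $1$. Hence
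\begin{equation}\label{eq:faces}
\mathbf 1_{\pi(Z)}(v')\,\Phi(b(v'))=
\sum_{\emptyset\ne J\subseteq J^+}(-1)^{|J|-1}\,\mathbf 1_{\pi(Z_J)}(v')\,\Phi\bigl(v_{j(J)}+c_{i,j(J)}\bigr).
\end{equation}
The faces $v_j-v_i=c_{ji}$, for $j\in J^-$, give the same kind of identity for $\Phi(a(v')-\iota)$.

Discard empty faces, expand $p$ by the binomial theorem, and multiply by the factors of $\varphi$ that do not involve $v_i$. This gives a combination of terms, whose zones have depth at most $n$ by Lemma~\ref{lem:depth}. The total degree rises by at most one. The vector $\lambda'$ is obtained by adding $\lambda_i$ to $\lambda_{j(J)}$, or by dropping it if $j(J)=0$, so its norm does not rise. On $Z_J$, the functions $\lambda'\cdot\pi(v)$ and $\lambda\cdot v$ differ by a constant. Each superlevel set of $\lambda'$ in $\pi(Z_J)$ is thus the projection of a bounded set, and the new terms are decaying.

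There are exponentially many sets $J$. The triangular system has exponential dimension, and it can be solved in $\NC$ by Cramer's rule. The factors $e^{\theta\lambda_ic}$ have at most exponential degree in $e^{\pm\theta}$. The space bound follows from Section~\ref{sec:algebra}.
\end{proof}

\subsection{PSPACE Algorithm for the Output Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $V=V_{\{1,\dots,k\}}$. A zone is \emph{in range} if its finite entries $c_{ij}$ have absolute value at most $(k+B)K$. We index vectors by pairs $(s,[Z,m,\lambda])$, where $s$ is a control state and the term, over all $k$ slots, satisfies
\begin{equation}\label{eq:range}
Z\text{ is in range},\qquad\|m\|_1\le B,\qquad\|\lambda\|_1\le k+2BK.
\end{equation}
Each index has $\poly(N)$ bits. A row vector over $\cR$ denotes a function of the control state and of $v\in V$. We construct a matrix $W$ that advances such a density to the next stopping state, and a matrix $T$ that performs a sample.

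\medskip\noindent\emph{Coins and tests.}
Call $v\in V$ \emph{generic} if $v_i-v_j\notin\ZZ$ for all distinct $i,j$ of real type, including $0$. Almost every point is generic. Call a zone \emph{proper} if it contains a generic point. A zone is the product of its real and integer parts. It is therefore proper exactly when its real part has full dimension, that is, when $c_{ij}+c_{ji}>0$ for all such $i,j$. A term with an improper zone vanishes almost everywhere.

Define a weighted graph $A$ on the pairs $(s,Z)$ with $Z$ proper and in range. At a coin state, keep $Z$ and use the coin probabilities, adding them if the successors coincide. At a test $v_i-v_j\le c$, put an edge of weight $1$ to each of
\[
\bigl(s_{\rm true},\,Z\cap\{v_i-v_j\le c\}\bigr),\qquad
\bigl(s_{\rm false},\,Z\cap\{v_i-v_j\ge c+\iota\}\bigr)
\]
that is a vertex. Here $\iota$ is $0$ for a real test and $1$ for an integer test. Stopping states have no outgoing edges.

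Let $s'$ be a stopping state, and choose a generic $v\in Z'$. Every zone on a walk from $(s,Z)$ to $(s',Z')$ contains $v$. Distinct walks therefore describe distinct computations from $(s,v)$ to the first stopping state, and their weights are the probabilities of these computations. So $A^*((s,Z),(s',Z'))\le1$, and Lemma~\ref{lem:star} computes this sum.

Now suppose that $Z$ has depth at most $k+B$. By Lemma~\ref{lem:depth}, tests never lead from $Z$ to a zone out of range. For generic $v\in Z$, each computation from $(s,v)$ then follows exactly one walk whose zones contain $v$. Thus, for all generic $v$,
\begin{equation}\label{eq:tests}
\sum_{Z'}A^*((s,Z),(s',Z'))\,\mathbf 1_{Z'}(v)
=\mathbf 1_Z(v)\Pr[\text{the first stopping state from $(s,v)$ is $s'$}].
\end{equation}
For stopping $s'$, let the entry of $W$ from $(s,[Z,m,\lambda])$ to $(s',[Z',m,\lambda])$ be $A^*((s,Z),(s',Z'))$. All other entries, including the rows of improper zones, are zero. This step preserves decay and the depth bound.

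\medskip\noindent\emph{Samples.}
The command $v_i:=v_j+\sigma\cdot\noise(w)$ acts on a density by integrating out the old $v_i$ and multiplying by
\[
\nu\,\mathbf 1[\sigma(v_i-v_j)\ge0]\,e^{-\theta w\sigma(v_i-v_j)},
\]
where $\nu$ is $w\theta$ or $1-e^{-w\theta}$, according to the type. Lemma~\ref{lem:elim} expresses the result as a combination of terms at the successor state. Its coefficients form a row of $T$.

In this step the depth and $\|m\|_1$ each rise by at most $1$, and $\|\lambda\|_1$ rises by at most $2K$. The new terms are decaying. Indeed, $w\sigma(v_i-v_j)$ is nonnegative on their zones, so a lower bound on the new exponent first bounds the coordinates other than $v_i$, and then bounds $v_i$. Rows of $T$ at other kinds of state are zero. For terms that are not decaying or have too large a depth, we apply the same formulas and discard anything that violates~\eqref{eq:range}. These rows will never be used.

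\medskip\noindent\emph{One epoch.}
At the first state $s$ of an epoch, the density is an $\cR$-multiple of the term $[\{v\ge0\},0,(-1,\dots,-1)]$. This term is decaying and has depth at most $k$. Let $y_s$ be the corresponding vector, and consider
\[
y_sW(TW)^n\qquad(0\le n\le B).
\]
By induction, each term reached in this product is decaying, with depth at most $k+n$, with $\|m\|_1\le n$, and with $\|\lambda\|_1\le k+2nK$. So nothing is lost through~\eqref{eq:range}. By~\eqref{eq:tests} and the definition of $T$, the product denotes, almost everywhere, the subprobability density of the control state and the slots at the $(n+1)$st visit to a stopping state in the epoch.

Sum over $n$ and keep the coordinates of one exit state $s'$. Integrate out the $k$ slots by multiplying with $k$ further matrices given by Lemma~\ref{lem:elim}, now allowing $\|m\|_1\le B+k$. The result is the probability $E(s,s')\in\cR$ that an epoch starting at $s$ ends at $s'$.

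\medskip\noindent\emph{The whole run.}
Each $E(s,s')$ is a sum over finite control paths. Each summand is the integral of a positive function over a set of noise values that does not depend on $\theta$. Thus $E(s,s')$ is identically zero or everywhere positive.

Form a graph with a vertex for each possible start of an epoch and a separate vertex for each exit state. Use the weights $E(s,s')$, and add an edge of weight $1$ from each reset to the start that follows it. The total weight of the walks from the initial vertex to a returning state is the probability of terminating there. Lemma~\ref{lem:star} computes it. Summing over the states that return $o$ gives $\Pr[C_\theta(x)=o]$, and subtracting the total from $1$ gives the probability of $\bot$.

The matrices $A$ and $T$ and the integration matrices can be written in polynomial space. Each matrix product above has $2^{\poly(N)}$ factors and is a single $\NC$ computation on the list of its factors. We have used a constant number of $\NC$ stages, so the space is polynomial.
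\end{proof}

\section{Complexity of Checking Exponential Inequalities}\label{sec:signs}

A \emph{strict sign pattern} of $f_1,\dots,f_s$ on a set $J$ is a vector $\sigma\in\{-1,1\}^s$ such that some $x\in J$ satisfies $\sigma_if_i(x)>0$ for all $i$.

\begin{theorem}\label{thm:signs}
Given nonzero, densely written $F_1,\dots,F_s\in\ZZ[X,Y]$ and $0\le a<b\le\infty$, the strict sign patterns of $\hat F_1,\dots,\hat F_s$ on $(a,b)$ can be listed in $\NC$. Here finite endpoints are fractions whose numerators and denominators are written in unary. The sign of $\hat F_i$ at a positive rational written in this way can also be computed in $\NC$.
\end{theorem}

We need two published results. The second follows from Theorem~1 of the cited paper on taking its parameter $E$ to be $e$.

\begin{theorem}[Ben-Or, Kozen, and Reif~\cite{BKR86}]\label{thm:bkr}
Given a list of univariate rational polynomials, the vectors of signs in $\{-1,0,1\}$ that they take on $\RR$ can be listed in $\NC$.
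\end{theorem}

\begin{theorem}[Nesterenko and Waldschmidt~\cite{NW96}]\label{thm:nw}
There is an absolute constant $c$ with the following property. Let $x\ne0$ be real and let $\alpha,\beta$ be nonzero algebraic numbers. Let $H\ge2$ bound $|x|$, the degree $[\QQ(\alpha,\beta):\QQ]$, and the absolute logarithmic Weil heights of $\alpha$ and $\beta$. Then $|e^x-\alpha|+|x-\beta|\ge\exp(-H^c)$.
\end{theorem}

We also use two standard algebraic facts. First, a divisor in $\ZZ[X,Y]$ of a nonzero polynomial of size at most $L$ has size $O(L)$~\cite[Section~1.6]{BG06}. Second, suppose that $G\ne0$ and $G'$ have size at most $L$ and no common factor involving $Y$. Then
\begin{equation}\label{eq:bezout}
UG+U'G'=R
\end{equation}
for some $U,U'\in\ZZ[X,Y]$ and some nonzero $R\in\ZZ[X]$, all of size $\poly(L)$. If one of $G,G'$ is nonzero and free of $Y$, we take it as $R$. Otherwise $R$ is their resultant. The same holds with $X$ and $Y$ exchanged.

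\subsection{Separation of Zeros}

\begin{lemma}\label{lem:pair}
If $R_1,R_2$ are nonzero univariate integer polynomials of size at most $L$, and $2^{-L}\le x\le L$, then $|R_1(x)|+|R_2(e^x)|\ge2^{-\poly(L)}$.
\end{lemma}
\begin{proof}
Call the sum $\eta$. We may assume $\eta<2^{-L^2}$, so neither polynomial is constant. Factoring over $\mathbb C$ gives roots $\beta$ of $R_1$ and $\alpha$ of $R_2$ such that $|x-\beta|$ and $|e^x-\alpha|$ are at most $\eta^{1/L}<2^{-L}$. In particular, $\alpha$ and $\beta$ are nonzero. They generate a field of degree at most $L^2$, and their heights are at most $\ln((L+1)2^L)$. Theorem~\ref{thm:nw} gives $2\eta^{1/L}\ge2^{-\poly(L)}$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $F\ne0$ have size at most $L$. Distinct points of $\{0\}\cup\{x\in(0,L]:\hat F(x)=0\}$ are at distance at least $2^{-\poly(L)}$.
\end{lemma}
\begin{proof}
Let $\cD=\partial_X+Y\partial_Y$, so that $\hat F'=\widehat{\cD F}$. The function $\hat F$ is a nonzero solution of a homogeneous linear differential equation with constant coefficients, of order $(L+1)^2$. The least $j$ with $\hat F^{(j)}(0)\ne0$ is therefore less than $(L+1)^2$. This derivative equals the integer $(\cD^jF)(0,1)$. On $[0,1]$ we have $|\hat F^{(j+1)}|\le2^{\poly(L)}$. By Taylor's formula, every positive zero of $\hat F$ is at least $2^{-\poly(L)}$.

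Suppose that $0<x_1<x_2\le L$ are zeros. Let $G$ be the product of the distinct nonconstant irreducible factors of $F$, omitting $Y$. Then $G$ has size $O(L)$, and $\hat G$ has the same zeros as $\hat F$.

We claim that $G$ and $\cD G$ have no nonconstant common factor. Since $G$ is squarefree, a common irreducible factor $P$ would divide $\cD P$. The operator $\cD$ raises neither partial degree, so $\cD P=\gamma P$ for a constant $\gamma$. Writing $P=\sum_jp_j(X)Y^j$, we get $p_j'=(\gamma-j)p_j$. Every nonzero $p_j$ is thus constant and has $j=\gamma$. Irreducibility gives $P=\pm Y$, which we omitted.

By Rolle's theorem, $\hat G'$ vanishes between $x_1$ and $x_2$. Since $|\hat G''|\le2^{\poly(L)}$ on $[0,L]$, we have $|\hat G'(x_1)|\le2^{\poly(L)}(x_2-x_1)$. Apply~\eqref{eq:bezout} to $G$ and $\cD G$, once for each variable, and evaluate at $(x_1,e^{x_1})$. This gives nonzero polynomials $R_1,R_2$ of size $\poly(L)$ with
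\[
|R_1(x_1)|+|R_2(e^{x_1})|\le2^{\poly(L)}(x_2-x_1).
\]
As $2^{-\poly(L)}\le x_1\le L$, Lemma~\ref{lem:pair} bounds the left side below by $2^{-\poly(L)}$.
\end{proof}

\subsection{Large Values of the Variable}

Lemma~\ref{lem:sep} does not extend to $(0,\infty)$. The function $(x-H)^2e^x-1$ has size $O(\log H)$, yet it has two zeros near $H$ at distance about $2e^{-H/2}$. The next lemma finds the signs between such zeros without locating them.

\begin{lemma}\label{lem:tail}
There is an absolute integer constant $c\ge2$ with the following property. Let $F=\prod_iF_i\ne0$ have size at most $L$. Let $t$ be the least integer with $t\ge L^c$ and $F(t,Y)\not\equiv0$, and put $t'=t+2^{L+2}$. Then $t\le L^c+L$, and the functions $\hat F_i$ have the same strict sign patterns on $[t,\infty)$ as the polynomials $F_i(X,2^t)$ have on $[t,t']$.
\end{lemma}
\begin{proof}
Write $F=\sum_{j\le d}p_j(X)Y^j$ with $p_d\ne0$. The bound on $t$ holds because $p_d$ has at most $L$ roots. For $x\ge2^{L+2}$ we have
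\[
|p_d(x)|\ge\tfrac12,\qquad|p_j(x)|\le2^{L+1}x^L,\qquad e^x>x^{L+2}\ge L2^{L+2}x^L.
\]
So $p_d(x)e^{dx}$ dominates the other summands, and $\hat F$ has no zero on $[t',\infty)$. In particular, $F(t',Y)\not\equiv0$. Moreover, every strict sign pattern of the $\hat F_i$ on $[t,\infty)$ already occurs on $[t,t']$.

Let $G$ be the product of the distinct nonconstant irreducible factors of $F$. No common factor of $G$ and $\partial_XG$ involves $X$. By~\eqref{eq:bezout}, some nonzero $R\in\ZZ[Y]$ of size $\poly(L)$ vanishes at all their common zeros. The coefficients of $R$, $F(t,Y)$, and $F(t',Y)$ have absolute value at most $2^{\poly(L)}t^L$, with a polynomial that does not depend on $c$. For large enough $c$, Cauchy's root bound puts all real roots of these three polynomials below $2^t$.

Consider the strip $\Sigma=[t,t']\times[2^t,\infty)$. The polynomial $G$ has no zero on its two vertical sides, and $\partial_XG\ne0$ at every zero of $G$ in $\Sigma$. By the implicit function theorem and compactness of $[t,t']$, the number of zeros at height $y$ is finite and locally constant in $y$. The zero set in $\Sigma$ thus consists of the graphs of continuous functions
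\[
t<\xi_1(y)<\dots<\xi_n(y)<t'\qquad(y\ge2^t).
\]
They divide $\Sigma$ into $n+1$ connected regions, and on each region every $F_i$ has a constant nonzero sign. Any path in $\Sigma$ from the left side to the right side meets every region. Both $x\mapsto(x,e^x)$ and $x\mapsto(x,2^t)$, for $t\le x\le t'$, are such paths.
\end{proof}

\subsection{NC Algorithm for Sign Patterns}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Let $M$ be the input length. Suppose first that $b$ is finite, so $b\le M$. Let $F$ be $(X-a)(X-b)\prod_iF_i$ with denominators cleared. Choose $L=\poly(M)$ that bounds both $b$ and the size of $F$.

Suppose that a strict sign pattern $\sigma$ occurs in $(a,b)$. It then holds throughout an open interval between consecutive zeros of $\hat F$. By Lemma~\ref{lem:sep}, this interval has length at least $2^{-\poly(M)}$, so it contains $L+1$ rationals of $\poly(M)$ bits. One of them, $q=n/d$, satisfies $F(q,Y)\not\equiv0$. Apply Lemma~\ref{lem:pair} at $x=q$ to $R_1=dX-n$ and $R_2=d^LF_i(q,Y)$. We obtain
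\[
\sigma_i\hat F_i(q)\ge3\tau\quad\text{for all }i,\qquad\text{where }\tau=2^{-M^{c'}}
\]
and $c'$ is an absolute integer constant.

Replace each $e^{jx}$ in $\hat F_i$ by the first $h$ terms of its Taylor series. On $[0,b]$, this changes $e^{jx}$ by at most $e^{jb}(jb)^h/h!$. A suitable $h=\poly(M)$ therefore gives polynomials $p_i\in\QQ[X]$ with $|p_i-\hat F_i|<\tau$ on $[0,b]$. They are computable in $\NC$. It follows that $\sigma$ occurs in $(a,b)$ if and only if some $x\in(a,b)$ satisfies $\sigma_ip_i(x)>\tau$ for all $i$. We list these patterns by applying Theorem~\ref{thm:bkr} to $X-a$, $b-X$, and the polynomials $p_i\pm\tau$.

If $b=\infty$, apply Lemma~\ref{lem:tail} with a size bound $L=\poly(M)$ that is at least $a$. Then $a<t\le\poly(M)$, and the finite case handles $(a,t)$. For $[t,\infty)$, apply Theorem~\ref{thm:bkr} to $X-t$, $t'-X$, and the polynomials $F_i(X,2^t)$. All of them have size $\poly(M)$.

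Finally, let $q$ be a positive rational given in unary. If $F_i(q,Y)\equiv0$, then $\hat F_i(q)=0$. Otherwise Lemma~\ref{lem:pair} gives $|\hat F_i(q)|\ge2^{-\poly(M)}$ as above, and a Taylor approximation determines the sign.
\end{proof}

\section{PSPACE-Completeness of Parametric Differential Privacy}\label{sec:complete}

The next two lemmas prove Theorem~\ref{thm:main}.

\subsection{PSPACE Algorithm for All Values of the Parameter}

\begin{lemma}\label{lem:upper}
\PDP{} is in $\PSPACE$.
\end{lemma}
\begin{proof}
Enumerate the ordered pairs of neighbors $x,x'$, reusing space. By Theorem~\ref{thm:dist}, we can write down in polynomial space the functions
\[
h_o(\theta)=\Pr[C_\theta(x)=o]-\kappa(\theta)\Pr[C_\theta(x')=o]
\]
for all outcomes $o$. They belong to $\cR$. We make all denominators positive, so that signs are determined by numerators. The dense forms of $\kappa,\delta$ and the unary forms of the endpoints of $I$ have length $2^{O(N)}$. Privacy fails for this pair exactly when
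\[
g(\theta)=\sum_o\max(h_o(\theta),0)-\delta(\theta)
\]
is positive somewhere on $I$. Discard the $h_o$ that are identically zero.

Suppose that $I$ is not a single point. Since $g$ is continuous on $(0,\infty)$, we may replace $I$ by its interior. Use Theorem~\ref{thm:signs} to list the strict sign patterns of the $h_o$ on $I$; if no $h_o$ remains, list the empty pattern. For each pattern $\sigma$, form
\[
g_\sigma=\sum_{o:\,\sigma_o=1}h_o-\delta\in\cR.
\]
If $g_\sigma\not\equiv0$, use Theorem~\ref{thm:signs} again to decide whether it is positive somewhere on $I$. Reject if this happens for some $\sigma$.

We have $g_\sigma\le g$, so every rejection is correct. Conversely, if $g$ is positive at a point of $I$, it is positive on a subinterval. The remaining $h_o$ are analytic and have isolated zeros, so this subinterval contains a point where none of them vanishes. For the pattern $\sigma$ at that point, $g_\sigma=g>0$ there, and the algorithm rejects.

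If $I$ is a single point, the last assertion of Theorem~\ref{thm:signs} gives the signs of the $h_o$ there, and then the sign of $g$. In both cases we apply a constant number of $\NC$ stages to the output of a polynomial-space computation.
\end{proof}

\subsection{The Matching Lower Bound}

\begin{lemma}[after~\cite{BGG22}]\label{lem:lower}
\PDP{} is $\PSPACE$-hard, even for $I=(0,\infty)$, $\kappa=e^\theta$, and $\delta=0$.
\end{lemma}
\begin{proof}
We recall the reduction of~\cite{BGG22}. They show that it is $\PSPACE$-hard to decide whether a BPWhile program $C$ terminates with probability $1$ on all inputs. Let $C'(x,b)$ run $C(x)$ if $b=1$, and then return a constant. If $C$ terminates almost surely on every input, all output distributions of $C'$ are equal. Otherwise, for some $x$, the outcome $\bot$ has positive probability on $(x,1)$ and probability zero on $(x,0)$. Then the privacy inequality fails for every $\theta$.
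\end{proof}

\subsection{Linear Tests on Discrete Samples}

In DiPWhile, integer samples are drawn outside loops, but they may be combined linearly. We can add this feature. Let a program declare additional variables $z_1,\dots,z_d$ and positive binary constants $w_1,\dots,w_d$. At the start of the run, the $z_i$ are drawn independently from the integer distributions $\noise(w_i)$. They never change, even at a reset. The program accesses them through tests
\[
u_1z_1+\dots+u_dz_d\le u_0,
\]
where the $u_i$ are words. These tests may occur anywhere, including inside loops. We prove the following in Appendix~\ref{app:linear}.

\begin{theorem}\label{thm:linear}
Theorems~\ref{thm:main} and~\ref{thm:dist} remain true for LapWhile with linear tests on initial discrete samples.
\end{theorem}

\section{Hardness without the Restrictions}\label{sec:limits}

LapWhile limits both the number of register assignments and the arithmetic on registers. Standard simulations show why we impose these limits. Undecidability for unrestricted programs was already proved in~\cite{BCJSV20}.

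\begin{theorem}
Fix $I=(0,\infty)$, $\kappa=e^\theta$, and $\delta=0$.
\begin{enumerate}
\item Without the bound $B$, \PDP{} is undecidable.
\item With the bound $B$ and with assignments $r_i:=r_j+r_l$ on integer registers, it is $\EXP$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
Shifts by $\pm1$ and comparisons with $r_0$ simulate a two-counter machine. Consider the program that runs the machine if its input bit is $1$, and then returns a constant. It is private exactly when the machine halts. This proves the first part.

For the second part, take a deterministic Turing machine running in time $\ell=2^{\poly(n)}$ on a given input of length $n$. Store its tape as a string of $h=O(\ell)$ bits in a register $r\in[0,2^h)$. Repeated doubling puts $2^h$ and $-2^h$ in registers $p$ and $p'$. After $r:=r+r$, the test $p-r\le0$ reads the former leading bit. If that bit is $1$, the assignment $r:=r+p'$ removes it. An assignment $r:=r+u$ with $u\in\{0,1\}$ then appends a chosen bit.

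A full rotation of this kind, timed by a boolean counter of $\poly(n)$ bits, reads or rewrites any tape cell. The head position and the machine state fit in the boolean memory. The simulation uses $O(\ell^2)$ assignments, so $B$ has $\poly(n)$ bits. Let the program return $0$ if the machine accepts, and its input bit otherwise. It is private exactly when the machine accepts.
\end{proof}

\section{R\'enyi Differential Privacy at Integer Orders}\label{sec:renyi}

A program is $(\alpha,\rho\alpha)$-R\'enyi differentially private~\cite{Mir17} if, for all neighbors $x,x'$,
\[
\log S_{x,x'}\le\rho\alpha(\alpha-1),\qquad\text{where }
S_{x,x'}=\sum_o\frac{\Pr[C(x)=o]^\alpha}{\Pr[C(x')=o]^{\alpha-1}}.
\]
Summands with zero numerator are omitted, and any other summand with zero denominator is infinite. The algorithm of~\cite{BGG22} decides this condition under a gap promise. At integer orders the promise can be dropped.

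\begin{theorem}
Given a BPWhile program, an integer $\alpha\ge2$, and a rational $\rho>0$, both in binary, deciding $(\alpha,\rho\alpha)$-R\'enyi differential privacy is $\PSPACE$-complete. This holds for logarithms to base $2$ and to base $e$.
\end{theorem}
\begin{proof}
The output probabilities are constant functions $\hat F/\hat G$ computed by Theorem~\ref{thm:dist}. Hence $F$ is a rational multiple of $G$, and we can read off each probability as a fraction of $2^{\poly(N)}$ bits. Reject if some summand is infinite. Otherwise, since $\alpha\le2^N$, the number $S=S_{x,x'}$ is again a fraction of $2^{\poly(N)}$ bits, computable in polynomial space.

Write $\rho\alpha(\alpha-1)=a/b$ with positive integers $a,b\le2^{O(N)}$. For base $2$, test whether $S^b\le2^a$. For base $e$, use Theorem~\ref{thm:signs} to find the sign of $e^x-S$ at $x=a/b$.

Hardness follows from the programs in Lemma~\ref{lem:lower}. For them, either every $S_{x,x'}$ equals $1$ or one of these sums is infinite.
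\end{proof}

\section{Conclusions and Future Work}

Verifying pure or approximate differential privacy remains $\PSPACE$-complete when boolean programs are given exact Laplace noise, difference tests, exponentially many samples per epoch, and a parameter that ranges over a continuum.

We have not handled arbitrary linear tests on \emph{real} samples, so we do not determine the complexity of full DiPWhile. Such tests produce rational exponents with exponentially many different denominators. Clearing them can give a doubly exponential degree, which is too large for Theorem~\ref{thm:signs} to yield polynomial space. We also leave open whether the gap promise can be removed for fractional R\'enyi orders, and for concentrated and truncated concentrated differential privacy.

\appendix

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Let $K=2^N$ bound the absolute values of all words. Call two points of $\NN^d$ \emph{equivalent} if they agree on every linear test with integer coefficients in $[-K,K]$. Equivalence is decidable in polynomial space by enumerating the tests. Each class is the set of integer solutions of a system $Az\le b$ that includes $z\ge0$ and has integer coefficients of absolute value at most $K+1$. We use a standard decomposition of such sets; compare~\cite{CH16}.

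\begin{claim}\label{claim:cones}
Let $H=(d+1)!\,(K+1)^d$. Each class is a finite disjoint union of sets $a+\NN g_1+\dots+\NN g_r$, where $a,g_1,\dots,g_r\in\{0,\dots,H\}^d$ and the $g_i$ are linearly independent.
\end{claim}
\begin{proof}
The cone $\{(z,t):t\ge0,\ Az\le tb\}$ lies in the nonnegative orthant of $\RR^{d+1}$. By Cramer's rule, its extreme rays have integer generators with entries at most $d!\,(K+1)^d$. Triangulate it using these rays. The relative interiors of the simplicial cones of all dimensions partition it.

An integer point in the relative interior of the cone generated by $g_1,\dots,g_s$ has a unique expression $\sum_i(\alpha_i+n_i)g_i$ with $\alpha_i\in(0,1]$ and $n_i\in\NN$. The point $\sum_i\alpha_ig_i$ is integral and has entries at most $H$. On the slice $t=1$, we must have $n_i=0$ whenever the last coordinate of $g_i$ is positive. The other $n_i$ are unrestricted. Deleting the last coordinate gives the claim.
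\end{proof}

For a class $\Gamma$ and $0<y<1$, put $\gamma(y)=\sum_{z\in\Gamma}y^{w\cdot z}$. Let
\[
\Lambda=H\sum_iw_i,\qquad Q(y)=\prod_{j=1}^{\Lambda}(1-y^j)^d,\qquad T=\Lambda+\deg Q=2^{\poly(N)}.
\]
By Claim~\ref{claim:cones}, $\gamma$ is a finite sum of fractions $y^{w\cdot a}/\prod_{i\le r}(1-y^{w\cdot g_i})$, where $r\le d$, $w\cdot a\le\Lambda$, and $1\le w\cdot g_i\le\Lambda$. Hence $Q\gamma$ is a polynomial of degree at most $T$. It is determined by the first $T+1$ coefficients of $\gamma$. Each of these counts points of $\Gamma\cap\{0,\dots,T\}^d$, so it is computable in polynomial space. We can therefore compute, in polynomial space,
\[
\Pr[z\in\Gamma]=\gamma(e^{-\theta})\prod_i(1-e^{-w_i\theta})\in\cR.
\]

Every class meets $\{0,\dots,H\}^d$. We enumerate the classes by their lexicographically first points in this box, which have $\poly(N)$ bits. Conditioned on $z\in\Gamma$, the program behaves as the LapWhile program $C^\Gamma$ of polynomial length that evaluates each linear test at this point with boolean arithmetic. Thus
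\[
\Pr[C_\theta(x)=o]=\sum_\Gamma\Pr[z\in\Gamma]\,\Pr[C^\Gamma_\theta(x)=o].
\]
The sum has $2^{\poly(N)}$ summands. By Theorem~\ref{thm:dist}, it belongs to $\cR$ and is computable in polynomial space. The proof of Lemma~\ref{lem:upper} uses nothing else about the program, and Lemma~\ref{lem:lower} still applies. \qed

\end{document}
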